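\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ii}{\mathcal{I}}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\rr}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{cond}[theorem]{Condition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Convergence Proof for the Finite Impulse Response
Approximation of Nonnegative Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finesso and Spreij fit a finite impulse response to nonnegative input/output
data by a multiplicative algorithm, and prove that its iterates converge to a
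minimizer of the I-divergence. We give a short, self-contained proof of their
theorem. One inequality between strictly positive vectors is obtained from
$1+\log x\le x$. It is first summed along the iterates, and then applied to
pairs of iterates. The proof uses no Pythagorean identities, Kuhn-Tucker
conditions, descent property or fixed points. Uniqueness of the minimizer is
not assumed, and its existence is part of the conclusion.
\end{abstract}

\section{Introduction}

Many inverse problems with nonnegative data are solved by the same
multiplicative iteration. It appears in image deconvolution
\cite{richardson,lucy}, rate-distortion theory \cite{cs1974}, portfolio
selection \cite{cover} and emission tomography \cite{vardi}. Finesso and Spreij
\cite{fs} use it to approximate a nonnegative system by a convolution, given
several input/output records. Their main result, \cite[Theorem~V.3]{fs}, is
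that the whole sequence of iterates converges to a best approximation in
I-divergence. The purpose of this note is to prove that result with less
machinery than the earlier proofs known to us.

Those proofs share a scheme that goes back to Arimoto \cite{arimoto} and
Csisz\'ar \cite{cs1974}: a sum of divergences telescopes, and the divergence
from a limit point to the iterates decreases. They differ in how the required
inequality is reached. One route, that of Csisz\'ar and Tusn\'ady \cite{ct},
recasts the problem as a double minimization over larger arrays. It is followed
in \cite{fs} and, very concisely, by Byrne and Lee \cite[Section~11.2]{bl}.
Both papers combine two Pythagorean identities with the lumping inequality,
show that the loss decreases, and show that limit points are fixed points. A
second route is that of Zhao \cite[Section~2]{zhao}, who simplifies an
argument of Iusem \cite{iusem} and gives the shortest earlier proof we know.
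He starts from a minimizer and uses the Kuhn-Tucker conditions to obtain
weights for Jensen's inequality. He concludes with Cover's monotonicity
theorem and Pinsker's inequality. For rates of convergence of the loss by way
of mirror descent, see \cite{akl,chuli}.

We keep the classical scheme, but need neither the double minimization nor any
information about minimizers. Two observations make this possible. The first
is that inequality (11.6) of \cite{bl}, with one term discarded, follows
directly from $1+\log x\le x$. The second is that this weaker inequality
suffices, even if it is known only for strictly positive vectors, provided one
compares the iterates with each other before passing to the limit. The update
map is then never evaluated at a limit point. The theorem and the inequality
are thus known, and the contribution is the shorter argument.

The note is organized as follows. Section~\ref{sec:problem} recalls the
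approximation problem. Section~\ref{sec:algorithm} describes the algorithm and
puts it in matrix notation. Section~\ref{sec:asymptotics} contains the
inequality and the convergence theorem.

\section{Problem statement and preliminaries}\label{sec:problem}

Inequalities between vectors are meant componentwise, and an index replaced by
a dot has been summed over. The I-divergence of two nonnegative arrays of equal
size is
\[
\ii(a\|b)=\sum_k\Big(a_k\log\frac{a_k}{b_k}-a_k+b_k\Big),
\]
where a summand equals $b_k$ if $a_k=0$, and $+\infty$ if $a_k>0=b_k$. As a
function of $b_k$, the $k$-th summand is continuous, vanishes at $a_k$, and
increases strictly as $b_k$ moves away from $a_k$ on either side. Hence
$\ii\ge0$ and, for fixed $a\ge 0$,
\begin{equation}\label{eq:top}
\ii(a\|b^n)\to0\quad\Longleftrightarrow\quad b^n\to a .
\end{equation}

The data are nonnegative inputs $U_{ij}$ and outputs $Y_{ij}$, recorded at
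times $i=0,\dots,N$ in experiments $j=1,\dots,m$. We put $U_{ij}=0$ for $i<0$.
An impulse response $h\in\ch:=\rr_+^{N+1}$ predicts the outputs
$(T(h)U)_{ij}=\sum_{k=0}^N h_kU_{i-k,j}$.

\begin{problem}
Minimize $F(h):=\ii(Y\|T(h)U)$ over $h\in\ch$.
\end{problem}

The following is assumed throughout.

\begin{cond}\label{cond}
We have $U_{0\centerdot}>0$, and $Y_{ij}>0$ implies $\sum_{l\le i}U_{lj}>0$.
\end{cond}

Both parts come from \cite{fs}. The first is needed to write the algorithm
down. The second says that $F$ is not identically $+\infty$, and it makes
$F(h)$ finite for all $h>0$. We do not impose the stronger condition of
\cite{fs} that makes $F$ strictly convex, so there may be many minimizers.

\begin{example}
Let $m=1$, $N=2$, $U=(1,1,0)^\top$ and $Y=(0,1,0)^\top$. Then
$F(h)=2(h_0+h_1)-\log(h_0+h_1)+h_2-1$, which is minimal on the whole segment
$h_0+h_1=\frac12$, $h_2=0$.
\end{example}

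\section{Algorithm}\label{sec:algorithm}

Put $\alpha_k=\sum_{l=0}^kU_{l\centerdot}>0$ and $S=\sum_{ij}Y_{ij}$. The
iteration studied in \cite{fs} is the following.

\begin{algorithm}\label{alg}
Choose $h^0\in\ch$ with $F(h^0)<\infty$, and for $t\ge0$ set
\[
h^{t+1}_k=\frac{h^t_k}{\alpha_{N-k}}
\sum_{(i,j):\,Y_{ij}>0}\frac{Y_{ij}U_{i-k,j}}{(T(h^t)U)_{ij}},
\qquad k=0,\dots,N.
\]
\end{algorithm}

\begin{remark}
A component that starts at zero stays there. The algorithm can therefore only
search the set
\[
\ch_0:=\{h\in\ch:\ h_k=0\text{ whenever }h^0_k=0\},
\]
which is all of $\ch$ when $h^0>0$. Positivity of $h^0$ is tacitly used in the
proof of \cite[Theorem~V.3]{fs}, and global optimality can fail without it.
For $U=(1,1)^\top$, $Y=(1,2)^\top$ and $h^0=(1,0)^\top$, the iterates stop at
$(\frac32,0)^\top$, whereas $F$ vanishes only at $(1,1)^\top$.
\end{remark}

We now simplify the notation. Let $\nu=(i,j)$ range over the pairs with
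$Y_{ij}>0$, and put
\[
y_\nu=Y_{ij},\qquad A_{\nu k}=\frac{U_{i-k,j}}{\alpha_{N-k}},\qquad
p_k=\alpha_{N-k}h_k .
\]
Then $(T(h)U)_\nu=(Ap)_\nu$, and the sum of all entries of $T(h)U$ is
$p_\centerdot$. Up to an additive constant, $F(h)$ therefore equals
\[
f(p):=p_\centerdot-\sum_\nu y_\nu\log(Ap)_\nu ,
\]
a continuous function from the nonnegative orthant to $(-\infty,+\infty]$.
Algorithm~\ref{alg} becomes $p^{t+1}=(p^t)^+$, where
\begin{equation}\label{eq:update}
p^+_k:=p_kG_k(p),\qquad G_k(p):=\sum_\nu\frac{y_\nu A_{\nu k}}{(Ap)_\nu}.
\end{equation}
Summing over $k$ gives $p^+_\centerdot=S$, so the iterates are bounded.

Two kinds of components can be deleted. If $p^0_k=0$, then $p_k$ vanishes both
on $\ch_0$ and along the iteration. If column $k$ of $A$ is zero, then $p_k$
does not affect $Ap$ and enters $f$ only as the summand $p_k$. Its optimal
value is then $0$, which the algorithm assigns to it from $t=1$ on. (If $Y=0$,
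this disposes of all components.) The deletions do not change the vector
$Ap^0>0$. From now on we may thus assume that $p^0>0$ and that $A$ has no zero
row or column. Then $p>0$ implies $Ap>0$, $G(p)>0$ and $p^+>0$, and minimizing
$F$ over $\ch_0$ amounts to minimizing $f$ over all $p\ge0$.

\section{Asymptotics}\label{sec:asymptotics}

The main result is Theorem~\ref{thm}. It needs one lemma, which is inequality
(11.6) of \cite{bl} without the nonnegative term $\ii(q^+\|q)$ on the smaller
side.

\begin{lemma}\label{lem}
For all $p,q>0$,
\begin{equation}\label{eq:key}
f(p)-f(q)\le\ii(q^+\|p)-\ii(q^+\|p^+).
\end{equation}
\end{lemma}

\begin{proof}
The left and right sides are, respectively,
\[
\sum_\nu y_\nu\log\frac{(Aq)_\nu}{(Ap)_\nu}+p_\centerdot-q_\centerdot
\qquad\text{and}\qquad
\sum_kq^+_k\log G_k(p)+p_\centerdot-S .
\]
The usual EM weights $w_{\nu k}:=y_\nu A_{\nu k}q_k/(Aq)_\nu\ge0$ satisfy
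$w_{\nu\centerdot}=y_\nu$, $w_{\centerdot k}=q^+_k$ and
$w_{\centerdot\centerdot}=S$. So the left side minus the right side is
\[
\sum_{\nu,k}w_{\nu k}\Big(1+\log\frac{(Aq)_\nu}{(Ap)_\nu G_k(p)}\Big)
-q_\centerdot
\;\le\;
\sum_k\frac{q_k}{G_k(p)}\sum_\nu\frac{y_\nu A_{\nu k}}{(Ap)_\nu}-q_\centerdot
\;=\;0,
\]
by $1+\log x\le x$ and \eqref{eq:update}.
\end{proof}

\begin{theorem}\label{thm}
Under Condition~\ref{cond}, the iterates $h^t$ of Algorithm~\ref{alg} converge
to a minimizer of $F$ over $\ch_0$. In particular, if $h^0>0$, their limit
minimizes $\ii(Y\|T(h)U)$ over all $h\in\ch$.
\end{theorem}

\begin{proof}
Let $f^*=\inf_{q>0}f(q)$. This is finite since $F\ge0$, and by continuity it is
also the infimum over $q\ge0$. For any $q>0$, summing \eqref{eq:key} over
$p=p^0,\dots,p^n$ gives
\[
\sum_{t=0}^{n}\big(f(p^t)-f(q)\big)\le\ii(q^+\|p^0)<\infty
\qquad\text{for all }n .
\]
Thus $\liminf_tf(p^t)\le f(q)$ for every $q>0$, that is,
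$\liminf_tf(p^t)=f^*$.

As the iterates are bounded, there are times $t_n\to\infty$ and a vector
$p^\infty\ge0$ with
\[
f(p^{t_n})\to f^*\qquad\text{and}\qquad p^{t_n+1}\to p^\infty .
\]
Fix $t$ and apply \eqref{eq:key} to $p=p^t$ and $q=p^{t_n}$. The right side is
an affine function of $q^+=p^{t_n+1}$, so letting $n\to\infty$ yields
\begin{equation}\label{eq:fejer}
0\le f(p^t)-f^*\le\ii(p^\infty\|p^t)-\ii(p^\infty\|p^{t+1}).
\end{equation}
Hence $\ii(p^\infty\|p^t)$ is nonincreasing in $t$. By \eqref{eq:top} it tends
to zero along the times $t_n+1$, and therefore along all times. By
\eqref{eq:top} again, $p^t\to p^\infty$. Finally,
$f(p^\infty)=\lim_nf(p^{t_n})=f^*$ by continuity.
\end{proof}

\begin{remark}
The lemma measures the loss at $q$, but the divergence from $q^+$. The proofs
in \cite{fs,bl,zhao} work at a point, possibly on the boundary, where $q$ and
$q^+$ coincide, and so they must first show that they do. In \cite{fs} this
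comes from the formula for the decrease of the loss, in \cite{bl} from the
extra term $\ii(q^+\|q)$, and in \cite{zhao} from the Kuhn-Tucker conditions.
Reading the loss at time $t_n$ and the position at time $t_n+1$ removes this
step.
\end{remark}

The descent property \cite{cover} was not used above. It follows from the same
lemma, as does the known rate of convergence of the loss
\cite[Theorem~1]{zhao}.

\begin{corollary}
The sequence $f(p^t)$ is nonincreasing, and
$f(p^t)-f^*\le\ii(p^\infty\|p^0)/(t+1)$.
\end{corollary}

\begin{proof}
With $p=p^{t+1}$ and $q=p^t$, inequality \eqref{eq:key} reads
$f(p^{t+1})-f(p^t)\le-\ii(p^{t+1}\|p^{t+2})\le0$. Summing \eqref{eq:fejer} then
gives
$(t+1)(f(p^t)-f^*)\le\sum_{s=0}^t(f(p^s)-f^*)\le\ii(p^\infty\|p^0)$.
\end{proof}

\end{document}
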